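# L-BFGS Has Polynomial Worst-Case Complexity on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the unmodified limited-memory BFGS method, with memory $l$ and a Wolfe line search, on convex functions with $L$-Lipschitz gradient. Its classical guarantee requires strong convexity and is exponential in $l$. We prove bounds that are polynomial in $l$ and independent of the dimension. On strongly convex functions with condition number $Q$, the method needs $O(lQ\log(1/\varepsilon))$ iterations with the initial matrix $I/L$, and $O(lQ^{3/2}\log(1/\varepsilon))$ iterations with the usual adaptive scaling. On convex functions with a bounded level set, the two variants converge at rates $O(1/K)$ and $O(K^{-1/3})$. We also cover Moreau envelopes with exact proximal points, and proximal L-BFGS with a strongly convex smooth part. All these results follow from one determinant inequality, which holds for every sequence of curvature pairs and whose constant does not depend on the memory.

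## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ is convex and $\nabla f$ is $L$-Lipschitz. When $f$ is also $\mu$-strongly convex, we write $Q\triangleq L/\mu$. For large $d$, one of the most widely used methods for (1) is L-BFGS [Nocedal, 1980; Liu and Nocedal, 1989], which builds a metric from the last $l$ steps and gradient differences.

The theory of this method is much weaker than its record in practice. The classical analysis bounds the condition number of the metric at each iteration, and yields $Q^{O(l)}\log(1/\varepsilon)$ iterations. For a common memory such as $l=10$, this is far worse than the bound for gradient descent. Without strong convexity, the same analysis does not even give convergence.

This weakness has shaped algorithm design. The QuickeNing scheme of Lin, Mairal and Harchaoui [2017] runs L-BFGS on the Moreau envelope of the objective, with the inverse of the envelope's smoothness constant as initial matrix. It falls back on a proximal step whenever the decrease is too small. Its authors contrast the resulting guarantee with that of plain L-BFGS, which appears to lose much of the worst-case performance of gradient descent.

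We show that, with their choice of initial matrix, **the loss is at most a factor $O(l)$**. We also obtain polynomial bounds for the scaling used in standard implementations. The table lists the number of iterations needed to reach $f(x)-f^\star\le\varepsilon$. Here $D$ is the diameter of the initial level set, and the hidden constants depend only on the Wolfe parameters.

| Method | Strongly convex | Convex, $D<\infty$ |
|---|---|---|
| Gradient descent | $O(Q\log\frac1\varepsilon)$ | $O(LD^2/\varepsilon)$ |
| L-BFGS, earlier analyses | $Q^{O(l)}\log\frac1\varepsilon$ | none that we know of |
| L-BFGS, initial matrix $I/L$ (Theorem 2) | $O(lQ\log\frac1\varepsilon)$ | $O(l\,LD^2/\varepsilon)$ |
| L-BFGS, standard scaling (Theorem 3) | $O(lQ^{3/2}\log\frac1\varepsilon)$ | $O(l^2(LD^2/\varepsilon)^3)$ |

To our knowledge, these are the first bounds for L-BFGS with general Wolfe steps that are polynomial in both the memory and the condition number. The last column extends to limited memory the theorem of Powell [1976] that BFGS converges on convex functions.

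Section 2 recalls the method and earlier work. Section 3 proves the determinant inequality, and Section 4 derives the complexity bounds, including the cost of the line search. Section 5 treats composite objectives.

## 2 Related work and preliminaries

### 2.1 Quasi-Newton and L-BFGS

A *curvature pair* is a pair of vectors $(s_i,y_i)$ with $s_i^\top y_i>0$. Set

$$\hat s_i\triangleq\frac{s_i}{\sqrt{s_i^\top y_i}},\qquad \hat y_i\triangleq\frac{y_i}{\sqrt{s_i^\top y_i}},\qquad P_i\triangleq I-\hat s_i\hat y_i^\top .$$

The BFGS update of a positive definite matrix $H$, and of its inverse $B$, is

$$H^+=P_iHP_i^\top+\hat s_i\hat s_i^\top,\qquad B^+=B-\frac{Bs_is_i^\top B}{s_i^\top Bs_i}+\hat y_i\hat y_i^\top.\tag{2}$$

It preserves positive definiteness. Fix $l\ge1$ and let $j_k\triangleq\max(0,k-l)$. The L-BFGS matrix $H_k$ is obtained by applying (2) to $\gamma_kI$, where $\gamma_k>0$, with the pairs $i=j_k,\dots,k-1$ in this order. We write $B_k\triangleq H_k^{-1}$.

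**Algorithm 1 (L-BFGS).** Given $x_0$ and $0<c_1<c_2<1$, repeat the following for $k=0,1,\dots$ while $g_k\triangleq\nabla f(x_k)\neq0$.

1. Compute $v_k=-H_kg_k$.
2. Choose any $\eta_k>0$ such that $x_{k+1}=x_k+\eta_kv_k$ satisfies the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1\eta_k\,g_k^\top v_k,\qquad g_{k+1}^\top v_k\ge c_2\,g_k^\top v_k.\tag{3}$$
3. Store $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Such a step exists when $f$ is bounded below, and it gives $s_k^\top y_k>0$ [Nocedal and Wright, 2006]. Steps that satisfy the strong Wolfe conditions are a special case.

We attach three numbers to each pair:

$$\lambda_k\triangleq\frac{s_k^\top y_k}{\|s_k\|^2},\qquad \Lambda_k\triangleq\frac{\|y_k\|^2}{s_k^\top y_k},\qquad \zeta_k\triangleq\frac{s_k^\top y_k}{s_k^\top B_ks_k}.$$

The ratio $\zeta_k$ compares the curvature observed along the step with the curvature predicted by the model. A large value can force a short step.

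We consider two main choices of initial matrix.

- **Constant scaling:** $\gamma_k=\gamma$ for all $k$.
- **Standard scaling:** $\gamma_k=1/\Lambda_{k-1}$ for $k\ge1$, and $\gamma_0=1/L$.

In the standard scaling, $\gamma_0$ only rescales $v_0$. It therefore has no effect on the sequences that Algorithm 1 may generate, and $L$ need not be known.

**Lemma 1 (Basic bounds).** *Suppose that the pairs are steps and gradient differences of a convex function with $L$-Lipschitz gradient. Then $\lambda_k\le\Lambda_k\le L$, and $\lambda_k\ge\mu$ if the function is $\mu$-strongly convex. Moreover,*

$$B_k\preceq\frac1{\gamma_k}I+\sum_{i=j_k}^{k-1}\hat y_i\hat y_i^\top\preceq\Big(\frac1{\gamma_k}+lL\Big)I.\tag{4}$$

*Proof.* The scalar bounds follow from Cauchy–Schwarz, from the co-coercivity inequality $\|y_k\|^2\le L\,s_k^\top y_k$ [Nesterov, 2004, Theorem 2.1.5], and from strong convexity. For (4), drop the negative term in (2) and use $\|\hat y_i\|^2=\Lambda_i$. ∎

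### 2.2 Known worst-case guarantees

**Full memory.** When $B_{k+1}$ is the update of $B_k$, one has $\det B_{k+1}=\zeta_k\det B_k$. Powell [1976] combined this identity with a trace bound to control the product of the $\zeta_k$, and Byrd and Nocedal [1989] merged the two into one potential. This approach underlies the global bounds of Jin, Jiang and Mokhtari [2024] and Rodomanov [2024]. Ding et al. [2026] study the complexity of BFGS without strong convexity. Faster rates are known for other quasi-Newton schemes that maintain a full Hessian model, under a Lipschitz Hessian assumption [Mokhtari and Patitucci, 2026].

**Limited memory.** Here $B_{k+1}$ is not an update of $B_k$, so the determinants do not telescope. Liu and Nocedal [1989] instead bound the spectrum of each $B_k$ separately. Explicit versions of their argument are exponential in $d+l$ [Mokhtari and Ribeiro, 2015; Moritz et al., 2016]. Gower et al. [2016] remove the dimension, leaving a factor $(1+\sqrt Q)^{2l}$ in the bound on $\|H_k\|$. Remark 2 below shows that the scalar bounds of Lemma 1 cannot rule out such growth.

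**Safeguards.** Good bounds can also be enforced by changing the method, for instance by falling back on a first-order step [Lin et al., 2017] or by inflating the metric [Scheinberg and Tang, 2016]. Such results do not bound the complexity of Algorithm 1.

## 3 A determinant inequality for L-BFGS

Throughout, $\operatorname{GM}(a_k)\triangleq(\prod_{k=0}^{K-1}a_k)^{1/K}$ denotes the geometric mean over the first $K\ge1$ iterations.

**Main idea.** From each matrix $H_k$ we keep a single vector, the one that eventually becomes the step $s_k$, and we follow it through the updates that build $H_k$. Up to $l$ such vectors are in progress at any time. They all undergo the same projection $P_i$, so the volume they span pays for this projection only once. In addition, $P_i$ annihilates the vector that has just become $s_i$. A large $\zeta_i$ therefore consumes volume that must have been created earlier.

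These vectors depend on future steps and serve only in the analysis. Their recursion is the second loop of the two-loop recursion of Nocedal [1980]. We measure volume by a regularized determinant, as is common in online learning [Cesa-Bianchi and Lugosi, 2006].

**Theorem 1 (Determinant inequality).** *For any sequence of curvature pairs, any memory, any scalings $\gamma_k>0$ and any $\tau>0$,*

$$\operatorname{GM}\Big(\zeta_k+\frac{\tau\lambda_k}2\Big)\le2\operatorname{GM}\Big(\max(1,\tau\Lambda_k)\,\max(1,\gamma_k/\tau)\Big).\tag{5}$$

*In particular, if $\Lambda_k\le L$ and $\gamma_k\le1/L$ for all $k$, then $\operatorname{GM}(\zeta_k)\le2$.*

No objective function is involved in this statement, and the steps may have arbitrary directions.

*Proof.* **Step 1: decomposition of the steps.** Let $W_{i,k}\triangleq P_{k-1}\cdots P_i$, with $W_{k,k}\triangleq I$. Unrolling (2) gives $H_k=C_kC_k^\top$, where

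$$C_k\triangleq\Big[\ \sqrt{\gamma_k}\,W_{j_k,k}\ \Big|\ \big(W_{i+1,k}\hat s_i\big)_{j_k\le i<k}\ \Big].$$

The vector $u\triangleq\sqrt{\zeta_k}\,\hat s_k$ satisfies $u^\top B_ku=1$. Hence $C_k^\top B_ku$ is a unit vector, and its image under $C_k$ is $u$. Denote its first block by $w_k\in\mathbb R^d$ and its other entries by $a_{ik}$. Then

$$\sqrt{\zeta_k}\,\hat s_k=\sqrt{\gamma_k}\,W_{j_k,k}w_k+\sum_{i=j_k}^{k-1}a_{ik}W_{i+1,k}\hat s_i,\qquad \|w_k\|^2+\sum_{i=j_k}^{k-1}a_{ik}^2=1.\tag{6}$$

Set $a_{ik}=0$ unless $j_k\le i<k$, and let $a_i\triangleq(a_{ik})_{0\le k<K}\in\mathbb R^K$. Summing the second identity over $k$ gives

$$\sum_{k<K}\|w_k\|^2+\sum_{i<K}\|a_i\|^2=K.\tag{7}$$

**Step 2: building all the steps together.** Start from the zero matrix $R\in\mathbb R^{d\times K}$, with columns indexed by $0,\dots,K-1$. At stage $i=0,\dots,K-1$, perform two operations.

- (a) For each $k<K$ with $j_k=i$, write $\sqrt{\gamma_k}\,w_k$ in column $k$.
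- (b) Replace $R$ by $R'\triangleq P_iR+\hat s_ia_i^\top$.

Column $k$ stays zero until it is written at stage $j_k$. By (6), just before operation (b) of stage $i$, column $i$ equals $\sqrt{\zeta_i}\,\hat s_i$.

Let $c\triangleq\tau/2$ and $\Phi(R)\triangleq\det(cI+RR^\top)$. Writing a vector $r$ in a zero column multiplies $\Phi$ by $1+r^\top(cI+RR^\top)^{-1}r$. Writing column $k$ thus multiplies $\Phi$ by at most

$$1+\gamma_k\|w_k\|^2/c.\tag{8}$$

**Step 3: the effect of operation (b).** For a positive definite matrix $N$, the Schur complement formula reads

$$\det N=\|\hat s_i\|^2\,\det\big(N|_{\hat s_i^\perp}\big)\,\min\{h^\top Nh:\ h^\top\hat s_i=1\},$$

where $N|_{\hat s_i^\perp}$ is the restriction of the quadratic form to $\hat s_i^\perp$, written in an orthonormal basis.

Every column of $R'-R$ is a multiple of $\hat s_i$. The forms $cI+RR^\top$ and $cI+R'R'^\top$ therefore agree on $\hat s_i^\perp$, and

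$$\frac{\Phi(R')}{\Phi(R)}=\frac{\min\{c\|h\|^2+\|R'^\top h\|^2:\ h^\top\hat s_i=1\}}{\min\{c\|h\|^2+\|R^\top h\|^2:\ h^\top\hat s_i=1\}}.$$

In the denominator, every feasible $h$ has $\|h\|^2\ge\|\hat s_i\|^{-2}=\lambda_i$, and entry $i$ of $R^\top h$ equals $\sqrt{\zeta_i}$. In the numerator, $h=\hat y_i$ is feasible. It satisfies $P_i^\top\hat y_i=0$, so that $R'^\top\hat y_i=a_i$. Consequently,

$$\frac{\Phi(R')}{\Phi(R)}\le\frac{c\Lambda_i+\|a_i\|^2}{c\lambda_i+\zeta_i}.\tag{9}$$

**Step 4: conclusion.** The final value of $\Phi$ is at least its initial value $c^d$. Multiplying the bounds (8) and (9) gives

$$\prod_{k<K}(\zeta_k+c\lambda_k)\le\prod_{k<K}\big(c\Lambda_k+\|a_k\|^2\big)\Big(1+\frac{\gamma_k\|w_k\|^2}c\Big).$$

Since $c=\tau/2$, the $k$-th factor on the right is at most

$$2\max(1,\tau\Lambda_k)\max(1,\gamma_k/\tau)\,\big(\tfrac12+\|a_k\|^2\big)\big(\tfrac12+\|w_k\|^2\big).$$

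By (7), the $2K$ numbers $\frac12+\|a_k\|^2$ and $\frac12+\|w_k\|^2$ have arithmetic mean one, so their product is at most one. This proves (5). The last claim is the case $\tau=1/L$. ∎

**Remark 1 (The constant 2 is optimal).** Take $d=2$, $l=1$ and $\gamma_k=L=1$. Let $s_k$ be a unit leading eigenvector of $H_k$. Let $y_k$ have norm $\cos\phi$ and make an angle $\phi\in(0,\pi/2)$ with $s_k$. Then $\Lambda_k=1$, $\lambda_k=\cos^2\phi$, and (2) gives

$$\|H_{k+1}\|\ge s_k^\top H_{k+1}s_k=\frac{1+\sin^2\phi}{\cos^2\phi}.$$

Hence $\zeta_k\ge1+\sin^2\phi$ for all $k\ge1$. It remains to let $K\to\infty$ and then $\phi\to\pi/2$.

**Remark 2 (The inequality does not hold term by term).** Take $d=2$, $\gamma_k=1/L$ and $\cos\phi=2\sqrt{\mu L}/(\mu+L)$. For $i<l$, let $s_i$ be the unit vector of angle $i\phi$, and let $y_i$ be the vector of norm $\sqrt{\mu L}$ and angle $(i+1)\phi$. These pairs satisfy $\mu\le\lambda_i\le\Lambda_i\le L$.

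The map $P_i$ sends $s_i^\perp$ onto $y_i^\perp$ and stretches it by $1/\cos\phi$. Since $s_{i+1}$ is parallel to $y_i$ for $i<l-1$, we get $\|H_l\|\ge(Q/4)^l/L$. If $s_l$ is a leading eigenvector of $H_l$ and $y_l=Ls_l$, then $\zeta_l\ge(Q/4)^l$.

Both remarks concern sequences of pairs. We do not claim that they are runs of Algorithm 1.

## 4 Convergence and complexity analysis

In this section, $f$ is convex, has an $L$-Lipschitz gradient, and has a finite infimum $f^\star$. We consider any run of Algorithm 1 that performs at least $K$ iterations, and write

$$e_k\triangleq f(x_k)-f^\star,\qquad\Delta_k\triangleq e_k-e_{k+1},\qquad\theta\triangleq c_1(1-c_2).$$

When bounding $e_K$, we may assume that it is positive.

### 4.1 Descent property

**Lemma 2 (Decrease in one iteration).** *We have $\eta_k\ge(1-c_2)/\zeta_k$ and*

$$\Delta_k\ge\frac{\theta\,g_k^\top H_kg_k}{\zeta_k}\ge\frac{\theta\,\|g_k\|^2}{(1/\gamma_k+lL)\,\zeta_k}.\tag{10}$$

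*Proof.* Let $G=g_k^\top H_kg_k$. Then $s_k^\top B_ks_k=\eta_k^2G$, while the second condition in (3) gives $s_k^\top y_k\ge(1-c_2)\eta_kG$. This proves the bound on $\eta_k$. The first condition gives $\Delta_k\ge c_1\eta_kG$, and (4) gives the last inequality. ∎

For $\gamma_k=1/L$, Theorem 1 thus shows that the step sizes have geometric mean at least $(1-c_2)/2$, whatever the memory, the dimension and the conditioning.

### 4.2 Constant scaling

**Theorem 2 (Convergence with constant scaling).** *Let $\gamma_k=\gamma$ for all $k$, and define*

$$\bar L\triangleq\frac2\theta\max(1,\gamma L)\Big(\frac1\gamma+lL\Big),$$

*so that $\bar L=2(l+1)L/\theta$ when $\gamma=1/L$.*

*(a) We have $\min_{k<K}\|g_k\|^2\le\bar Le_0/K$.*

*(b) If every point of $\{f\le f(x_0)\}$ is within distance $D$ of a minimizer, then $e_K\le\bar LD^2/K$.*

*(c) If $\|\nabla f\|^2\ge2\mu(f-f^\star)$ on $\{f\le f(x_0)\}$, in particular if $f$ is $\mu$-strongly convex, then $e_K\le\exp(-2\mu K/\bar L)\,e_0$.*

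*Proof.* Theorem 1 with $\tau=1/L$ gives $\operatorname{GM}(\zeta_k)\le2\max(1,\gamma L)$. Let $\rho_k\triangleq\Delta_k/\|g_k\|^2$. By (10) and the AM–GM inequality,

$$\frac1K\sum_{k<K}\rho_k\ge\operatorname{GM}(\rho_k)\ge\frac1{\bar L}.\tag{11}$$

For (a), we have $\operatorname{GM}(\|g_k\|^2)\le\bar L\operatorname{GM}(\Delta_k)\le\bar Le_0/K$.

For (b), convexity gives $e_k\le D\|g_k\|$. Therefore

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{\Delta_k}{e_k^2}\ge\frac{\rho_k}{D^2},\tag{12}$$

and we sum over $k$ using (11).

For (c), we have $e_{k+1}\le(1-2\mu\rho_k)e_k\le\exp(-2\mu\rho_k)e_k$, and we use (11) again. ∎

**Remark 3 (Sharpness in $K$).** For $c_1\le1/2$, Ding et al. [2026, Proposition 4.1] give a quadratic on which the conjugate gradient iterates satisfy (3) and $\min_{k<K}\|g_k\|^2=Le_0/(2K)$. L-BFGS with exact line searches generates the same iterates [Nocedal, 1980]. For $\gamma=1/L$, part (a) is therefore sharp up to a factor $O(l/\theta)$.

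**Remark 4 (Non-convex objectives).** Part (a) uses convexity only to bound $\Lambda_k$. Suppose that $f$ is merely $L$-smooth and bounded below. In the spirit of Li and Fukushima [2001], whenever $\Lambda_k>4L$, replace $y_k$ by

$$\tilde y_k=y_k+\frac{\|y_k\|^2}{L\|s_k\|^2}s_k .$$

Then $\|\tilde y_k\|\le2\|y_k\|$ and $s_k^\top\tilde y_k=s_k^\top y_k+\|y_k\|^2/L$. The stored pair thus has $\Lambda_k\le4L$, and the lower bound on $s_k^\top y_k$ used in Lemma 2 is preserved. Part (a) holds for this modified method with $4L$ in place of $L$.

### 4.3 Standard scaling

The initial matrix may now be much larger than $I/L$. However, a large $\gamma_{k+1}$ comes with a small $\Lambda_k$, and the free parameter $\tau$ lets us balance the two.

**Theorem 3 (Convergence with standard scaling).** *Consider Algorithm 1 with the standard scaling.*

*(a) If $f$ is $\mu$-strongly convex, then*

$$e_K\le\exp\Big(-\frac{\theta K}{(l+1)Q^{3/2}}\Big)e_0.$$

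*(b) If $\{f\le f(x_0)\}$ has finite diameter $D$, then*

$$e_K\le\frac{LD^2}\theta\Big(\frac{16(l+1)^2}K\Big)^{1/3}.$$

*Proof.* Let $\tau\ge1/L$, so that $\max(1,\gamma_0/\tau)=1$. In (5), group the factor containing $\Lambda_k$ with the one containing $\gamma_{k+1}=1/\Lambda_k$. Since $\max(1,t)\max(1,1/t)=\max(t,1/t)$, and this also bounds the unpaired last factor, we obtain

$$\operatorname{GM}\Big(\zeta_k+\frac{\tau\lambda_k}2\Big)\le2\operatorname{GM}\Big(\max\Big(\tau\Lambda_k,\frac1{\tau\Lambda_k}\Big)\Big).\tag{13}$$

Let $b\triangleq(l+1)L/\theta$. As $\gamma_k\ge1/L$, inequality (10) gives

$$\Delta_k\ge\frac{\|g_k\|^2}{b\,\zeta_k}.\tag{14}$$

(a) Take $\tau=1/\sqrt{\mu L}$. Since $\mu\le\Lambda_k\le L$, the right-hand side of (13) is at most $2\sqrt Q$. By (14), inequality (11) holds with $\bar L=2b\sqrt Q$. We conclude as in Theorem 2(c).

(b) We no longer have a uniform lower bound on $\Lambda_k$, but we can bound it by the decrease. Convexity gives $\Delta_k\le-g_k^\top s_k$, so the second Wolfe condition yields

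$$\Lambda_k\ge\lambda_k\ge\frac{(1-c_2)\Delta_k}{D^2}\ge\frac{\theta\Delta_k}{D^2}.$$

The level set is compact and so contains a minimizer, which gives $e_k\le D\|g_k\|$. By (14), $1/\zeta_k\le bD^2\Delta_k/e_k^2$. Dividing (13) by $\operatorname{GM}(\zeta_k)$, we find

$$1\le\operatorname{GM}\Big(\max\Big(\frac{2\tau LbD^2\Delta_k}{e_k^2},\ \frac{2bD^4}{\tau\theta e_k^2}\Big)\Big).$$

Choose $\tau=4bD^4/(\theta e_K^2)$. This is at least $1/L$, because $b\ge L$ and $e_K\le LD^2/2$. Since $e_k\ge e_K$, the second entry of each maximum is at most $1/2$.

Bound each maximum by its first entry plus $1/2$, and apply the AM–GM inequality. The first inequality of (12) then gives

$$1\le\frac12+\frac{2\tau LbD^2}K\sum_{k<K}\frac{\Delta_k}{e_k^2}\le\frac12+\frac{2\tau LbD^2}{Ke_K}.$$

Substituting the value of $\tau$ yields $Ke_K^3\le16Lb^2D^6/\theta$, which is the claim. ∎

The next result covers every scaling in $[1/L,1/\mu]$. It also shows that the dependence on $Q$ is linear when the curvature of $f$ varies by a bounded factor.

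**Proposition 1 (Arbitrary scalings).** *Let $f$ be $\mu$-strongly convex and let $\gamma_k\in[1/L,1/\mu]$. Suppose that, for some positive definite $A$, some $\omega\ge1$ and all $x,u$,*

$$\omega^{-1}u^\top Au\le\big(\nabla f(x+u)-\nabla f(x)\big)^\top u\le u^\top Au.$$

*Then*

$$e_K\le\exp\Big(-\frac{\theta K}{2(1+l\omega)Q}\Big)e_0.$$

One may always take $A=LI$ and $\omega=Q$. For a quadratic function, one may take $\omega=1$.

*Proof.* Co-coercivity in the norm defined by $A$ gives $\hat y_i^\top A^{-1}\hat y_i\le1$, that is, $\hat y_i\hat y_i^\top\preceq A$. Let $u=x_k-x^\star$. The number $g_k^\top u$ is at least each of $e_k$, $\mu\|u\|^2$ and $u^\top Au/\omega$. By (4) and $\mu\gamma_k\le1$,

$$u^\top B_ku\le\Big(\frac1{\mu\gamma_k}+l\omega\Big)g_k^\top u\le\frac{1+l\omega}{\mu\gamma_k}\,g_k^\top u.$$

By Cauchy–Schwarz,

$$g_k^\top H_kg_k\ge\frac{(g_k^\top u)^2}{u^\top B_ku}\ge\frac{\mu\gamma_ke_k}{1+l\omega}.$$

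Theorem 1 with $\tau=1/L$ gives $\operatorname{GM}(\zeta_k/\gamma_k)\le2L$. Together with (10), this shows that $\operatorname{GM}(\Delta_k/e_k)\ge\theta/(2(1+l\omega)Q)$. We conclude with the AM–GM inequality and $e_K\le\exp(-\sum_{k<K}\Delta_k/e_k)\,e_0$. ∎

### 4.4 Cost of the line search and global complexity

Consider the usual bracketing search [see Lewis and Overton, 2013]. A trial step is *too long* if it violates the first condition of (3), and *too short* if it violates only the second. The search starts at $\eta=1$ and doubles $\eta$ while it is too short. Once a trial is too long, it bisects between the largest step found too short, or zero if there is none, and the smallest step found too long.

**Proposition 2 (Average number of trials).** *Let $f$ be $\mu$-strongly convex and let $\gamma_k\in[1/L,1/\mu]$. Over the first $K$ iterations, the average number of trials per iteration is at most*

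$$5+\log_2\frac{(l+1)Q^4}{c_2-c_1}.$$

*Proof.* Let $\varphi(\eta)=f(x_k+\eta v_k)$ and $G=-\varphi'(0)=v_k^\top B_kv_k$. Set $t_k\triangleq G/(L\|v_k\|^2)$, which is at most $l+1$ by (4).

By strong convexity, the acceptable steps form an interval $[\eta_-,\eta_+]$, where $\varphi'(\eta_-)=-c_2G$ and $\varphi(\eta_+)=\varphi(0)-c_1\eta_+G$. Smaller steps are too short and larger steps are too long. Convexity gives $\varphi'(\eta_+)\ge-c_1G$. The difference quotients of $\varphi'$ lie between $\mu\|v_k\|^2$ and $L\|v_k\|^2$, so

$$\eta_-\le Qt_k,\qquad\eta_+-\eta_-\ge(c_2-c_1)t_k.$$

The doubling phase therefore uses at most $2+\log_2((l+1)Q)$ trials. If it does not end with an acceptable step, it leaves a bracket of length at most $\max(1,Qt_k)$. Each further unsuccessful trial halves the bracket, which always contains $[\eta_-,\eta_+]$. The number of trials at iteration $k$ is thus at most

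$$3+\log_2((l+1)Q)+\log_2\frac{\max(1/t_k,Q)}{c_2-c_1}.$$

Now $\zeta_k+\lambda_k/(2L)=(\lambda_k/L)(1/t_k+1/2)$. Theorem 1 with $\tau=1/L$ gives $\operatorname{GM}(1/t_k+1/2)\le2Q^2$. Since $\max(1/t_k,Q)\le2Q(1/t_k+1/2)$, the geometric mean of these maxima is at most $4Q^3$, and the result follows. ∎

Each iteration and each trial cost $O(ld)$ and $O(d)$ arithmetic operations, respectively, besides the evaluations of $f$ and $\nabla f$. On a strongly convex function, and for fixed $c_1,c_2$, standard L-BFGS with this search reaches accuracy $\varepsilon\le e_0/2$ after

$$O\big(l\,Q^{3/2}\log(2lQ)\log(e_0/\varepsilon)\big)$$

evaluations. With $\gamma_k=1/L$, the factor $Q^{3/2}$ becomes $Q$.

## 5 Composite objectives

### 5.1 L-BFGS on the Moreau envelope

Let $f$ be a proper closed convex function that attains its minimum, and let $\kappa>0$. Its Moreau envelope is

$$F(x)\triangleq\min_w\Big\{f(w)+\frac\kappa2\|w-x\|^2\Big\},$$

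and we denote the minimizer by $p(x)$. The function $F$ is convex and has the same minimum and minimizers as $f$. Its gradient $\kappa(x-p(x))$ is $\kappa$-Lipschitz. If $f$ is $\mu$-strongly convex, then $F$ is strongly convex with constant $\mu\kappa/(\mu+\kappa)$ [Lemaréchal and Sagastizábal, 1997].

**Corollary 1 (Variable metric proximal point method without fallback steps).** *Run Algorithm 1 on $F$, with exact proximal points and $\gamma_k=1/\kappa$, and let $z_K=p(x_K)$. If every point of $\{F\le F(x_0)\}$ is within distance $D$ of a minimizer, then*

$$f(z_K)-f^\star\le\frac{2(l+1)\kappa D^2}{\theta K}.$$

*If $f$ is $\mu$-strongly convex, then*

$$f(z_K)-f^\star\le\exp\Big(-\frac{\theta\mu K}{(l+1)(\mu+\kappa)}\Big)\big(F(x_0)-f^\star\big).$$

*Proof.* Apply Theorem 2 to $F$, and use $f(p(x))\le F(x)$. ∎

Up to the factor $(l+1)/\theta$, these are the outer-loop bounds that QuickeNing obtains from its fallback steps. Unlike that scheme, Corollary 1 uses a line search on $F$ and does not cover inexact proximal points.

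### 5.2 Proximal L-BFGS

Since Theorem 1 allows arbitrary directions, it also applies to proximal quasi-Newton methods [Lee et al., 2012]. The bounds for their line-search versions usually involve a lower bound on the spectrum of $B_k$ [see Lee and Wright, 2019]. We do not need one.

Let $f=f_0+\psi$, where $f_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\psi$ is proper, closed and convex. Let $x_0\in\operatorname{dom}\psi$, and form the pairs with $\nabla f_0$. Define

$$\delta_k(v)\triangleq\nabla f_0(x_k)^\top v+\psi(x_k+v)-\psi(x_k).$$

**Algorithm 2 (Proximal L-BFGS).** While $x_k$ is not optimal, repeat the following.

1. Choose any $v_k$ such that
$$\delta_k(v_k)+\tfrac12v_k^\top B_kv_k\le\min_v\Big\{\delta_k(v)+\tfrac{(l+1)L}2\|v\|^2\Big\}.\tag{15}$$
2. Let $\varphi(\eta)=f_0(x_k+\eta v_k)+\eta\big(\psi(x_k+v_k)-\psi(x_k)\big)$. Choose $\eta_k\in(0,1]$ such that $\varphi(\eta_k)\le\varphi(0)+c_1\eta_k\varphi'(0)$, and such that either $\eta_k=1$ or $\varphi'(\eta_k)\ge c_2\varphi'(0)$.
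3. Set $x_{k+1}=x_k+\eta_kv_k$ and store the new pair.

When $\gamma_k\ge1/L$, inequality (4) shows that the exact minimizer of the quasi-Newton model satisfies (15). So does the minimizer of the right-hand side, which is one proximal gradient step, and so does any point with a smaller model value. An ill-conditioned sub-problem therefore never has to be solved accurately.

**Theorem 4 (Convergence of proximal L-BFGS).** *Let $Z=2$ if $\gamma_k=1/L$ for all $k$, and let $Z=2\sqrt Q$ for the standard scaling with $\gamma_0=1/L$. In both cases, Algorithm 2 is well defined and*

$$f(x_K)-f^\star\le\exp\Big(-\frac{\theta K}{2(l+1)\,Q\,(Z+\log(2Q))}\Big)\big(f(x_0)-f^\star\big).$$

*Proof.* Write $e_k=f(x_k)-f^\star$ and $\alpha=1/((l+1)Q)$. By convexity of $\psi$ and strong convexity of $f_0$, the vector $v=\alpha(x^\star-x_k)$ satisfies

$$\delta_k(v)\le-\alpha e_k-\frac{\alpha\mu}2\|x^\star-x_k\|^2=-\alpha e_k-\frac{(l+1)L}2\|v\|^2.$$

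Since $\varphi'(0)=\delta_k(v_k)$, condition (15) gives

$$-\varphi'(0)\ge\alpha e_k+\tfrac12v_k^\top B_kv_k.\tag{16}$$

In particular $\varphi'(0)<0$ and $v_k\ne0$. If $\eta=1$ fails the decrease condition, then the largest step that meets it lies in $(0,1)$. At that step, convexity gives $\varphi'\ge c_1\varphi'(0)\ge c_2\varphi'(0)$. Hence $\eta_k$ exists, and $s_k^\top y_k>0$ by strong convexity.

By convexity of $\psi$, we have $f(x_{k+1})-f(x_k)\le\varphi(\eta_k)-\varphi(0)$. With (16), this gives

$$e_{k+1}\le(1-c_1\alpha\eta_k)\,e_k.\tag{17}$$

If $\eta_k<1$, then

$$\eta_k\zeta_k\,v_k^\top B_kv_k=y_k^\top v_k=\varphi'(\eta_k)-\varphi'(0)\ge\frac{1-c_2}2\,v_k^\top B_kv_k.$$

In all cases, therefore, $\eta_k\ge\frac{1-c_2}2\min(1,1/\zeta_k)$.

It remains to bound the average of these minima. Let $\xi_k=\zeta_k+\tau\lambda_k/2$, with $\tau=1/L$ for the constant scaling and $\tau=1/\sqrt{\mu L}$ for the standard one. Then $\xi_k\ge1/(2Q)$. Moreover $\operatorname{GM}(\xi_k)\le Z$, by (5) and (13), which do not depend on how the steps are chosen. We claim that

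$$1+\log(Z/\xi_k)\le\big(Z+\log(2Q)\big)\min(1,1/\xi_k).$$

For $\xi_k\ge1$, this follows from $1+\log t\le t$. For $\xi_k<1$, it follows from $1+\log Z\le Z$ and $\xi_k\ge1/(2Q)$.

The left-hand sides have average at least one, and $\zeta_k\le\xi_k$. Hence

$$\sum_{k<K}\eta_k\ge\frac{(1-c_2)K}{2(Z+\log(2Q))},$$

and (17) gives the result. ∎

## 6 Conclusions and perspectives

Although an L-BFGS matrix built from well-behaved pairs can be exponentially ill-conditioned, such matrices cannot keep underestimating the curvature along the steps that update them by an exponential factor. This gives polynomial complexity for the unmodified method on smooth convex problems. With the initial matrix $I/L$, the bounds are those of gradient descent up to a factor $O(l)$.

These results do not show that L-BFGS accelerates gradient descent. We have also not proved that the factor $l$, the exponent $3/2$ or the rate $K^{-1/3}$ is optimal. Finally, Theorem 1 holds for arbitrary curvature pairs, including those computed from inexact or stochastic gradients. Using it in those settings requires a substitute for Lemma 2, which we leave open.
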